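# Accuracy-Optimal Intervention for Fairness Is a Minimum Cut

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much accuracy a causal model without hidden confounders must lose when every directed path from a set of proxies to a target, and to its essential variables, is removed. We allow all conditional interventions: each variable may receive a new mechanism and new parents among its non-descendants. For log loss on finite or linear Gaussian networks, and for squared loss on structural models that are strictly increasing in their noise, the smallest loss is the minimum of an explicit submodular cut function.

First, we show that for finite networks this minimum can be read off a single entropy. Estimating it is complete for non-interactive statistical zero knowledge. If only edge deletions are allowed, or if resolving variables are introduced, the log-loss problem is NP-hard to approximate within $2^{\log^{1-\epsilon}n}$ on $n$ variables. Next, we give exact polynomial-time algorithms for linear models under squared loss and for linear Gaussian models under log loss. Finally, we give randomized polynomial-time algorithms with arbitrarily small additive error. They apply to nonlinear increasing models with bounded fourth moments that can be simulated, and to finite networks with tractable marginals.

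## 1 Introduction

Models used in lending, hiring and insurance can pass protected information to a decision through long chains of intermediate variables. A causal graph exposes these chains, and a model in which none survives is free of proxy discrimination whatever its parameters are [14]. Many modifications of a model achieve this. We would like the one that stays closest to the original.

Chen, Chen, Dong and Huang [3] formulate this task as *Minimal-Cost Intervention*. They assign a cost to each edge as a stand-in for lost accuracy, and they delete a cheapest set of edges. Their problem is a minimum cut when nothing has to be preserved, and NP-complete once the target must remain dependent on some essential variables. For the closely related problem of preserving one directed path, the best general guarantee we know is an $O(\sqrt n)$-approximation [6]. They leave the study of cost models open.

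In this work, we minimize the loss of accuracy itself. We do so over all the conditional interventions defined in [3], of which deletion is a special case. This is an optimization over exponentially many graphs and arbitrary mechanisms. Our main result, Theorem 1, reduces it exactly to submodular minimization. Essential variables add no difficulty, and under log loss their joint distribution with the target is preserved exactly. Table 1 lists the consequences.

| Models | Loss | Result |
|---|---|---|
| Finite networks | log | NISZK-complete to estimate (Theorem 3) |
| Finite networks, with deletions only or with resolving variables | log | NP-hard within $2^{\log^{1-\epsilon}n}$ (Theorem 4) |
| Linear | squared | Exact, by one maximum flow (Theorem 5) |
| Linear Gaussian | log | Exact, in polynomial time (Theorem 5) |
| Increasing, with bounded fourth moments and a simulator | squared | Additive error $\epsilon$ in randomized polynomial time (Theorem 6) |
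| Finite networks with tractable marginals | log | Additive error $\epsilon$ in randomized polynomial time (Theorem 6) |

Table 1: The complexity of accuracy-optimal debiasing.

We begin with background and the problem statement, and then prove the minimum cut theorem. We next classify the complexity for general networks, give the exact and approximate algorithms, and close with two examples.

## 2 Background

### 2.1 Fairness on Causal Graphs

Let $\mathcal G$ be a DAG on $\mathbf V=\{1,\dots,n\}$, numbered in topological order. Vertex $v$ carries a variable $X_v$ and has parents $\mathrm{Pa}(v)$. For $B\subseteq\mathbf V$, we write $X_B=(X_v)_{v\in B}$ and $B_{<v}=\{u\in B:u<v\}$. There are no hidden confounders, so the joint distribution is $p(x)=\prod_v p(x_v\mid x_{\mathrm{Pa}(v)})$. Logarithms are in base 2.

**Definition 1** (graphical fairness). *Let $\mathbf P$ and $\mathbf F$ be disjoint vertex sets. A graph is* fair *if it has no directed path from $\mathbf P$ to $\mathbf F$. It has* parity *if no vertex is an ancestor of both sets, where each vertex counts as its own ancestor. Given a further set $\mathbf R$ of resolving variables, it is* fair given $\mathbf R$ *if every directed path from $\mathbf P$ to $\mathbf F$ meets $\mathbf R$.*

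The first condition is the constraint of [3], and it makes $X_{\mathbf F}$ insensitive to interventions on $\mathbf P$. The second enforces demographic parity. The third excludes the unresolved discrimination of [14].

### 2.2 Interventions for Debiasing

**Definition 2** (repair). *A* repair *is a causal model on a DAG $\mathcal G'$ with vertex set $\mathbf V$, in which each new parent set $\mathrm{Pa}'(v)$ consists of non-descendants of $v$ in $\mathcal G$. Its mechanisms are arbitrary. It is a* deletion repair *if $\mathrm{Pa}'(v)\subseteq\mathrm{Pa}(v)$ for every $v$.*

Several earlier methods look for a nearby fair model. The methods of [14], [18] and [24] constrain numerical effects. They allow unfair paths to remain and cancel, which is a weaker requirement than ours. Among structural methods, [21] repairs databases using MaxSAT, [2] feeds surrogate values through prescribed edges, and [20] shows that finding the best fair tree-structured network is NP-hard. We know of no earlier polynomial-time algorithm that optimizes accuracy over all fair repairs.

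Our cut functions also have predecessors. Janzing et al. [13] measure the strength of a given edge set by the divergence caused by cutting it. Parvaresh and Etkin [19] compute the cut-set bound of a relay network with independent inputs by submodular minimization. Predicting from non-protected noise terms is an idea of Kusner et al. [15].

## 3 Accuracy-Optimal Intervention on Causal Models

### 3.1 Problem Statement

An instance is a tuple $(\mathcal M,T,\mathbf P,\mathbf U)$, where

- $\mathcal M$ is a causal model with graph $\mathcal G$;
- $T$ is the target;
- $\mathbf P$ is the set of protected variables and proxies;
- $\mathbf U$ is the set of essential variables, which the target must remain free to use.

A variable that the target uses cannot descend from a proxy. We therefore put $\mathbf F=\{T\}\cup\mathbf U$, assume $\mathbf F\cap\mathbf P=\emptyset$, and solve

$$\mathrm{OPT}=\min\{L(\mathcal M'):\ \mathcal M'\text{ is a repair with no directed path from }\mathbf P\text{ to }\mathbf F\}.\tag{1}$$

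This treatment of $\mathbf U$ differs from that of [3], which asks for a common ancestor with $T$. Once edges can be added, that condition can be met by edges that carry no influence.

We study two losses $L$.

**Log loss.** The model is a finite Bayesian network, or a linear Gaussian network with positive noise variances. The new mechanisms are arbitrary probability tables or densities. If the repair has joint distribution $q$, then
$$L_{\log}=\mathrm{KL}(p\,\|\,q).$$
This is the expected log-likelihood lost per individual.

**Squared loss.** The model has real equations $X_v=g_v(X_{\mathrm{Pa}(v)},\omega_v)$ with independent real noise terms $\omega_v$, and $\mathbb E X_v^2<\infty$. Each $g_v$ is strictly increasing in $\omega_v$. We call such a model *increasing*; additive-noise models are examples. A repair has measurable equations $X'_v=g'_v(X'_{\mathrm{Pa}'(v)},\omega_v)$, driven by the same noise. Given weights $w_v\ge0$, let
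$$L_{\rm sq}=\sum_v w_v\,\mathbb E(X_v-X_v')^2 .$$
This measures how far each individual's record moves.

In computational statements about finite networks, the tables are explicit and their entries are multiples of $2^{-b}$, with $b\ge1$. A full record $x$ is encoded in $D\ge1$ bits.

### 3.2 More on the Losses

Let $H$ denote entropy under $p$ (differential entropy in the Gaussian case), and put $h_v=H(X_v\mid X_{\mathrm{Pa}(v)})$. The first lemma is the standard likelihood decomposition, which goes back to [4].

**Lemma 1.** *Every repair satisfies*
$$L_{\log}\ \ge\ \sum_v\big[H(X_v\mid X_{\mathrm{Pa}'(v)})-h_v\big],$$
*with equality if its mechanisms are the conditionals $p(x_v\mid x_{\mathrm{Pa}'(v)})$. Every summand is nonnegative.*

*Proof.* We have $H(X_{\mathbf V})=\sum_v h_v$, and so
$$\mathrm{KL}(p\|q)=\sum_v\big(\mathbb E_p[-\log q(X_v\mid X_{\mathrm{Pa}'(v)})]-h_v\big).$$
Gibbs' inequality gives the bound and its equality case. Let $\mathrm{Nd}(v)$ be the non-descendants of $v$ in $\mathcal G$. The local Markov property gives $H(X_v\mid X_{\mathrm{Pa}'(v)})\ge H(X_v\mid X_{\mathrm{Nd}(v)})=h_v$. □

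The second lemma says that averaging out some noise terms does not hide the others.

**Lemma 2.** *Consider an increasing model and let $v\in B$. Then $\mathbb E[X_v\mid\omega_B]=m_v(\omega_{B_{<v}},\omega_v)$ for a measurable function $m_v$. Almost surely, $\omega_v$ can be recovered from this value and $\omega_{B_{<v}}$.*

*Proof.* The variable $X_v$ is a function of $\omega_1,\dots,\omega_v$ that is strictly increasing in $\omega_v$. Define $m_v$ by integrating out the noise terms outside $B$.

Almost surely, the integrand is integrable at the realized point $(e,\omega_v)$, where $e=\omega_{B_{<v}}$. By monotonicity, $m_v(e,t)$ is then defined in $[-\infty,\infty]$ for every $t$. It is strictly below $m_v(e,\omega_v)$ for $t<\omega_v$, and strictly above it for $t>\omega_v$. Hence $\omega_v=\sup\{t\in\mathbb Q:m_v(e,t)<m_v(e,\omega_v)\}$. □

## 4 Minimum Cut for Arbitrary $\mathbf U$

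A *cut* is a set $B$ with $\mathbf F\subseteq B\subseteq\mathbf V\setminus\mathbf P$. For any $B\subseteq\mathbf V$, define
$$c_{\log}(B)=H(X_B)-\sum_{v\in B}h_v,\qquad c_{\rm sq}(B)=\sum_{v\in B}w_v\,\mathbb E\,\mathrm{Var}(X_v\mid\omega_B).$$
By the chain rule,
$$c_{\log}(B)=\sum_{v\in B}\big[H(X_v\mid X_{B_{<v}})-h_v\big].\tag{2}$$
Each term is nonnegative, and the sum is the directed information entering $B$. If every edge $e$ carries $\varphi(e)$ fresh random bits from its tail to its head, this is the ordinary cut cost used in [3].

**Theorem 1.** *For either loss, on the models specified in Section 3.1, the corresponding function $c$ is submodular and*
$$\mathrm{OPT}=\min_{B\text{ a cut}}c(B).$$
*Every cut $B$ specifies a fair repair of loss exactly $c(B)$.*

1. *For log loss, the repair has distribution*
$$q_B(x)=p(x_B)\prod_{v\notin B}p(x_v\mid x_{\mathrm{Pa}(v)}).$$
*It preserves the joint distribution of the target and the essential variables, and every mechanism outside $B$.*
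2. *For squared loss, the repair has $X'_v=\mathbb E[X_v\mid\omega_B]$ for $v\in B$, and $X'_v=X_v$ otherwise.*

*Proof. Lower bounds.* Take any fair repair, and let $B$ be the set of ancestors of $\mathbf F$ in $\mathcal G'$. Then $B$ is a cut, and it contains the new parents of each of its members.

For log loss, the chain rule in a topological order of $\mathcal G'$ gives
$$\sum_{v\in B}H(X_v\mid X_{\mathrm{Pa}'(v)})\ge H(X_B).$$
In Lemma 1, the summands outside $B$ are nonnegative. Thus $L_{\log}\ge c_{\log}(B)$. This argument does not require $\mathcal G$ and $\mathcal G'$ to have a common topological order.

For squared loss, each $X'_v$ with $v\in B$ is a function of $\omega_B$. Among such functions, the conditional expectation has the least squared error. Thus $L_{\rm sq}\ge c_{\rm sq}(B)$.

*Attainment.* Fix a cut $B$, and give each $v\in B$ the parents $B_{<v}$. No edge enters $B$, so the resulting graph is fair.

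For log loss, give $v\in B$ the mechanism $p(x_v\mid x_{B_{<v}})$, and leave the other mechanisms alone. The distribution is $q_B$, and its marginal on $B$ is $p(x_B)$. Lemma 1 and (2) show that the loss is $c_{\log}(B)$.

For squared loss, give each $v\notin B$ all earlier vertices as parents, and proceed in topological order. A vertex $v\in B$ recovers $\omega_{B_{<v}}$ from its parents by repeated use of Lemma 2. It then outputs $m_v(\omega_{B_{<v}},\omega_v)$. A vertex $v\notin B$ recovers all earlier noise terms, using Lemma 2 with the set $B$ for members of $B$ and with the set $\mathbf V$ for the others. It then computes the original $X_v$. The loss is $c_{\rm sq}(B)$.

*Submodularity.* Entropy is submodular [8], and $c_{\log}$ differs from it by a modular function.

For $c_{\rm sq}$, we use the Hoeffding decomposition [7]. It writes $X_v=\sum_{S\subseteq\mathbf V}X_{v,S}$ with orthogonal summands, such that $\mathbb E[X_v\mid\omega_B]=\sum_{S\subseteq B}X_{v,S}$. Therefore
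$$c_{\rm sq}(B)=\sum_{v,S}w_v\,\mathbb E[X_{v,S}^2]\,\Big(\mathbf 1[v\in B]-\mathbf 1[S\cup\{v\}\subseteq B]\Big).$$
The first indicator is modular in $B$ and the second is supermodular, so every summand is submodular. □

The tables of $q_B$ may be large, but we can sample from $q_B$ without them. We draw one record from $p$, keep its coordinates in $B$, and regenerate the other coordinates in order with their original mechanisms.

**Corollary 1.** *For either loss, the smallest loss of a repair with parity is the minimum of $c(A)+c(B)$ over disjoint sets $A\supseteq\mathbf P$ and $B\supseteq\mathbf F$. This is a submodular minimization on at most $2n$ elements.*

*Proof.* Under parity, the ancestors $A$ of $\mathbf P$ and the ancestors $B$ of $\mathbf F$ are disjoint. We apply the lower bound and the construction above to both sets at once.

Put $\mathbf J=\mathbf V\setminus(\mathbf P\cup\mathbf F)$. For $S,S'\subseteq\mathbf J$, consider
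$$c(\mathbf P\cup S)+c\big(\mathbf F\cup(\mathbf J\setminus S')\big)+\lambda\,|S\setminus S'|.$$
Each term is submodular in the pair $(S,S')$. If $\lambda>2\max c$, every minimizer has $S\subseteq S'$, which says that the two sets are disjoint. □

We keep the notation $\mathbf J$ for the rest of the paper.

## 5 NISZK-Completeness for General Networks

Inference is intractable in general finite networks, so one might expect (1) to be NP-hard under log loss. We show that it has a different complexity. The key step expresses the minimum over all cuts as a single entropy.

For a Boolean circuit $C$, let $H(C)$ be the entropy of its output on a uniform input. The proof uses random binning [22]. Matúš [17] established the related fact that limits of entropy functions are closed under convolution with modular functions. We need a construction that is efficient and does not know the numbers $h_v$.

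**Theorem 2.** *Given a finite network under log loss and a positive integer $N$ in unary, one can construct in deterministic polynomial time a circuit $C$ and an integer $\kappa$ such that*
$$\big|H(C)-\kappa-N\cdot\mathrm{OPT}\big|\le 6n(D+b)\sqrt N .$$

*Proof. The circuit.* It performs the following steps.

1. Draw $N$ independent records from $p$. For each $v\notin\mathbf P$, add up $-\log p(x_v\mid x_{\mathrm{Pa}(v)})$ over these records. Compute an integer $\ell_v\in[0,Nb]$ within distance 1 of the sum.
2. Draw $N$ fresh records. Let $\mathbf X_v$ be the bit string formed by their $v$-th coordinates.
3. For each $v\in\mathbf J$, draw a uniform binary matrix $\Lambda_v$ with $Nb$ rows, and let $Y_v$ be the first $\ell_v$ bits of $\Lambda_v\mathbf X_v$ over $\mathbb F_2$. For $v\in\mathbf F$, let $Y_v=\mathbf X_v$.
4. Output $\Lambda$, $\ell$, $Y$, and $\sum_{v\notin\mathbf P}(Nb-\ell_v)$ fresh uniform bits. Fill the fields of variable length with zeros.

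Let $\kappa$ be the number of bits in $\Lambda$ plus $Nb\,|\mathbf V\setminus\mathbf P|$. Then
$$H(C)=\kappa+H(\ell)+H(Y\mid\Lambda,\ell)-\sum_{v\notin\mathbf P}\mathbb E\,\ell_v.\tag{3}$$

*Hashing finds the minimum.* Fix $\ell$, which is independent of $\mathbf X$ and $\Lambda$, and put
$$\mu=\min_{B\text{ a cut}}\Big[N H(X_B)+\sum_{v\in\mathbf J\setminus B}\ell_v\Big].$$
We claim that
$$\mu-n-(D+3)\sqrt{2nN}\ \le\ H(Y\mid\Lambda)\ \le\ \mu.\tag{4}$$
For every cut $B$, the value $Y$ is determined by $\Lambda$, $\mathbf X_B$ and $Y_{\mathbf J\setminus B}$. This proves the upper bound.

For the lower bound, let $\mathbf X'$ be an independent copy of $\mathbf X$, and compute $Y'$ from it with the same matrices. By Jensen's inequality,
$$H(Y\mid\Lambda)=\mathbb E_{\mathbf X,\Lambda}\Big[-\log\Pr_{\mathbf X'}(Y'=Y)\Big]\ge\mathbb E_{\mathbf X}\Big[-\log\Pr_{\mathbf X',\Lambda}(Y'=Y)\Big].$$
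The event $Y'=Y$ requires the set $B=\{v\notin\mathbf P:\mathbf X'_v=\mathbf X_v\}$ to be a cut. In that case its probability over $\Lambda$ is $2^{-\sum_{v\in\mathbf J\setminus B}\ell_v}$.

Let $2^{-I_B}$ be the probability of the observed value of $\mathbf X_B$, and let $\Delta=\max_B\,(NH(X_B)-I_B)$, where $B$ ranges over cuts. Then
$$\Pr_{\mathbf X',\Lambda}(Y'=Y)\le\sum_{B\text{ a cut}}2^{-I_B-\sum_{v\in\mathbf J\setminus B}\ell_v}\le 2^{\,n-\mu+\Delta}.$$

It remains to bound $\mathbb E\Delta$. Each $I_B$ is a sum of $N$ independent copies of $Z=-\log p(X_B)\ge0$. Since $\Pr(Z>D+s)\le2^{-s}$ for $s\ge0$, we have $\mathbb EZ^2\le(D+3)^2$. The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives
$$\mathbb E\,e^{\lambda(\mathbb EZ-Z)}\le e^{\lambda^2(D+3)^2/2}\qquad(\lambda>0).$$
Summing over at most $2^n$ cuts and using Jensen's inequality, we get
$$\mathbb E\Delta\le n/\lambda+N\lambda(D+3)^2/2.$$
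The best $\lambda$ gives $\mathbb E\Delta\le(D+3)\sqrt{2nN}$, which proves (4).

*Collecting errors.* We have
$$\mu-\sum_{v\notin\mathbf P}\ell_v=\min_{B\text{ a cut}}\Big[NH(X_B)-\sum_{v\in B}\ell_v\Big].$$
By Theorem 1, this differs from $N\cdot\mathrm{OPT}$ by at most $\sum_{v\notin\mathbf P}|\ell_v-Nh_v|$. The summands in step 1 lie in $[0,b]$ and have mean $h_v$, so $\mathbb E|\ell_v-Nh_v|\le b\sqrt N+1$. Also $0\le H(\ell)\le n\log(Nb+1)\le3nb\sqrt N$. By (3) and (4), the total error is at most
$$3nb\sqrt N+n+(D+3)\sqrt{2nN}+n(b\sqrt N+1)\le6n(D+b)\sqrt N.\qquad\square$$

We now define two promise problems.

**EA** (Entropy Approximation): given a circuit $C$ and an integer $k$, accept if $H(C)\ge k+1$, and reject if $H(C)\le k-1$.

**GAP-DEBIAS**: given a finite instance under log loss, a rational $\theta$, and a positive integer $t$ in unary, accept if $\mathrm{OPT}\ge\theta+1/t$, and reject if $\mathrm{OPT}\le\theta$.

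Let SZK be the class of promise problems with statistical zero-knowledge proofs, and let NISZK be its non-interactive subclass. Goldreich, Sahai and Vadhan [9] prove that EA is NISZK-complete. They also prove that $\mathrm{NISZK}=\mathrm{BPP}$ if and only if $\mathrm{SZK}=\mathrm{BPP}$, as promise classes. We show
$$\textbf{EA}\ \le_P\ \textbf{GAP-DEBIAS}\ \le_P\ \textbf{EA}.$$

**Theorem 3.**

1. *GAP-DEBIAS is NISZK-complete under many-one reductions. Hardness holds with one binary proxy, a binary target, $\mathbf U=\emptyset$, in-degree at most two, and at most four values per variable.*
2. *A cut with $c_{\log}(B)\le\mathrm{OPT}+\epsilon$ can be found for all finite networks, in randomized time polynomial in the input size and $1/\epsilon$, if and only if $\mathrm{SZK}=\mathrm{BPP}$.*

*Proof of the upper bounds.* Apply Theorem 2 with $N=(16tn(D+b))^2$, and let $E$ be its error bound. Then $N/t\ge2E+4$. Put $k=\lceil\kappa+N\theta+E\rceil+1$. If $\mathrm{OPT}\le\theta$, then $H(C)\le k-1$. If $\mathrm{OPT}\ge\theta+1/t$, then $H(C)\ge\kappa+N\theta+E+4\ge k+1$. This is the reduction to EA.

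Suppose that $\mathrm{SZK}=\mathrm{BPP}$. Binary search on $\theta\in[0,D]$ then estimates OPT within $\delta=\epsilon/(2n)$, with high probability. Process the vertices $v\in\mathbf J$ in turn. Estimate the optimum with $v$ added to $\mathbf U$, and the optimum with $v$ added to $\mathbf P$, and keep the choice with the smaller estimate. These two choices partition the current cuts, so each step raises the optimum by at most $2\delta$. At the end only one cut remains. □

The lower bounds are proved in Appendix A.1. Since $\mathrm{SZK}\subseteq\mathrm{AM}\cap\mathrm{coAM}$, GAP-DEBIAS is not NP-hard under many-one reductions unless the polynomial hierarchy collapses (see [23]).

Two changes to the problem make it much harder, even when inference is easy.

**Theorem 4.** *For every fixed $\epsilon>0$, each of the following is NP-hard to approximate within $2^{\log^{1-\epsilon}n}$:*

1. *the smallest log loss of a fair deletion repair;*
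2. *the smallest log loss of a repair that is fair given a set $\mathbf R$ supplied in the input.*

*Both statements hold with $\mathbf U=\emptyset$, in-degree at most two, at most eight values per variable, and marginals computable in polynomial time.*

The proof is in Appendix A.2. Part 1 concerns the procedure of deleting edges and refitting by maximum likelihood, which is the one used in the experiments of [3].

## 6 Exact Optimization for Linear Models

Suppose that $X_v=\sum_{u\in\mathrm{Pa}(v)}\beta_{vu}X_u+\omega_v$, with $\mathrm{Var}(\omega_v)=\sigma_v^2>0$. Write $X=M\omega$, so that $M_{vu}$ is the total effect of $u$ on $v$. Let $\Sigma$ be the covariance matrix of $X$.

**Theorem 5.** *Let the coefficients, noise variances and weights be rational.*

1. *For squared loss, an optimal cut is the sink side of a minimum $\mathbf P$–$\mathbf F$ cut in the transitive closure of $\mathcal G$, with edge costs*
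$$\varphi(u\to v)=w_vM_{vu}^2\sigma_u^2 .$$
2. *For log loss and Gaussian noise, an optimal cut can be found in deterministic polynomial time.*

*In both cases the resulting repair is optimal among all fair repairs, including nonlinear ones.*

*Proof.* Independence of the noise gives $\mathrm{Var}(X_v\mid\omega_B)=\sum_{u\notin B}M_{vu}^2\sigma_u^2$. With Theorem 1, this proves part 1.

For part 2, we have
$$c_{\log}(B)=\tfrac12\log\frac{\det\Sigma_{BB}}{\prod_{v\in B}\sigma_v^2}.$$
The argument of the logarithm is a rational number of polynomial length. Distinct values of $c_{\log}$ therefore differ by at least $2^{-s}$, for a polynomially bounded $s$ that we can compute.

Put $K=2^s(n^2+3)$. For $S\subseteq\mathbf J$, let $r(S)$ be an integer within distance 1 of $Kc_{\log}(\mathbf F\cup S)$, computed deterministically. Define
$$\Psi(S)=r(S)+2|S|\,(|\mathbf J|-|S|).$$
Take distinct $u,v\in\mathbf J\setminus S$, and consider $\Psi(S\cup u)+\Psi(S\cup v)-\Psi(S)-\Psi(S\cup\{u,v\})$. The term $r$ contributes at least $-4$, and the second term contributes exactly $4$. Hence $\Psi$ is an integer-valued submodular function, and such functions can be minimized in polynomial time [10].

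A minimizer $S$ satisfies $c_{\log}(\mathbf F\cup S)\le\mathrm{OPT}+(2+n^2/2)/K<\mathrm{OPT}+2^{-s}$, so it is optimal. □

Part 1 identifies the edge costs that represent squared loss exactly. The numbers $M_{vu}\sigma_u$ are the entries of the Cholesky factor of $\Sigma$. Given a causal order, the whole computation is thus one Cholesky factorization and one maximum flow.

**Corollary 2.** *Suppose we are given a causal order and rational data with a positive definite sample covariance. Among the linear Gaussian models that respect the order and have no directed path from $\mathbf P$ to $T$, one of maximum likelihood can be found in polynomial time.*

*Proof.* Let $\hat p$ be the Gaussian with the sample mean and the maximum-likelihood covariance, regarded as a model on the complete DAG of the order. The average log-likelihood of a Gaussian $q$ is a constant minus $\mathrm{KL}(\hat p\|q)$. Apply Theorem 5 with $\mathbf U=\emptyset$, and note that $q_B$ is linear Gaussian. □

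In particular, given the order, the likelihood-ratio statistic for the hypothesis "$T$ has no ancestor in $\mathbf P$" can be computed without enumerating graphs.

## 7 Approximation Algorithm

For nonlinear models, we estimate the cut function by sampling. Under squared loss, this needs no probabilistic inference and no restriction on the graph.

**Theorem 6.** *In each of the following settings, a cut with $c(B)\le\mathrm{OPT}+\epsilon$ can be found with probability at least $1-\gamma$.*

1. *The loss is squared loss, the model is increasing with $\mathbb EX_v^4\le1$ for all $v$, and we can sample the noise and evaluate the mechanisms. The number of these operations, and of arithmetic operations, is polynomial in $n$, $\sum_vw_v/\epsilon$ and $\log(1/\gamma)$.*
2. *The loss is log loss, the network is finite, and its marginal probabilities $p(x_B)$ can be computed in polynomial time, as they can for bounded treewidth. The running time is polynomial in the input size, $1/\epsilon$ and $\log(1/\gamma)$.*

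Other bounds on the fourth moments can be absorbed into the weights by rescaling.

*Proof. Estimating a cut.* In case 1, let $X^B$ be the record obtained by keeping $\omega_B$ and resampling all other noise terms. Given $\omega_B$, the records $X$ and $X^B$ are independent and identically distributed. As in Jansen's estimator of sensitivity indices [12],
$$c_{\rm sq}(B)=\mathbb E\Big[\tfrac12\sum_{v\in B}w_v(X_v-X_v^B)^2\Big].$$
The random variable in brackets has $L^2$ norm at most $2\sum_vw_v$. In case 2,
$$c_{\log}(B)=\mathbb E\Big[\sum_{v\in B}\log p(X_v\mid X_{\mathrm{Pa}(v)})-\log p(X_B)\Big],$$
and the random variable in brackets lies in $[-nb,nb]$.

In both cases, medians of sample means estimate $c(B)$ within $\delta=\epsilon/(8n)$. We use enough fresh samples that all the estimates below are correct with probability at least $1-\gamma$.

*Minimizing.* We have $0\le c\le\Gamma$, where $\Gamma=\sum_vw_v$ in case 1 and $\Gamma=D$ in case 2. We may assume $\epsilon\le\Gamma$. As in [11], we run subgradient descent on the Lovász extension $\hat c$ of the function $S\mapsto c(\mathbf F\cup S)$.

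Recall its properties [16]. Sort the coordinates of $z\in[0,1]^{\mathbf J}$ in decreasing order, and add the vertices to $\mathbf F$ in that order. This gives a chain of cuts, and $\hat c(z)$ is a convex combination of their values. The function $\hat c$ is convex and agrees with $c$ at indicator vectors. The vector $g$ of increments along the chain is a subgradient at $z$.

Algorithm 1 in Appendix B makes $K=\lceil(4\Gamma n/\epsilon)^2\rceil$ projected steps of size $\alpha=1/(2\Gamma\sqrt K)$, using estimated increments $\tilde g_k$. Their entries are within $2\delta$ of those of $g_k$, and at most $2\Gamma$ in absolute value. Let $z^*$ be the indicator vector of an optimal cut. Summing the inequalities
$$\|z_{k+1}-z^*\|^2\le\|z_k-z^*\|^2-2\alpha\langle\tilde g_k,z_k-z^*\rangle+4\alpha^2\Gamma^2n$$
gives $\sum_k\langle\tilde g_k,z_k-z^*\rangle\le2\Gamma n\sqrt K$. Thus some iterate satisfies
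$$\hat c(z_k)\le\mathrm{OPT}+2\Gamma n/\sqrt K+2n\delta\le\mathrm{OPT}+3\epsilon/4 .$$
One cut in its chain is at least this good. Returning the cut with the least estimate loses at most a further $2\delta\le\epsilon/4$. □

The guarantee for log loss also holds when the tables are learned from data. No faithfulness assumption is needed.

**Corollary 3.** *Let $p$ and $\hat p$ be finite networks on $\mathcal G$, with $\mathrm{KL}(p\|\hat p)\le\delta\le1/4$. Let $B$ be a cut within $\epsilon$ of optimal for $\hat p$, and let $\hat q_B$ be the corresponding repair of $\hat p$. Then*
$$\mathrm{KL}(p\|\hat q_B)\le\mathrm{OPT}(p)+\epsilon+2\delta+(4n+2)\big(D\sqrt\delta+H_2(\sqrt\delta)\big),$$
*where $H_2$ is the binary entropy function.*

*Proof.* By Pinsker's inequality, $p$ and $\hat p$ can be coupled to disagree with probability at most $\sqrt\delta$. By Fano's inequality, the entropy of any set of variables therefore changes by at most $D\sqrt\delta+H_2(\sqrt\delta)$. A cut value involves at most $2n+1$ such entropies, and we compare two cuts. Finally,
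$$\mathrm{KL}(p\|\hat q_B)=c_{\log}(B)+\mathrm{KL}(p_B\|\hat p_B)+\sum_{v\notin B}\mathbb E_p\log\frac{p(X_v\mid X_{\mathrm{Pa}(v)})}{\hat p(X_v\mid X_{\mathrm{Pa}(v)})}.$$
Each of the last two terms is at most $\delta$, by data processing and the chain rule respectively. □

## 8 Examples

We illustrate the results on two models that can be solved by hand. All noise terms are standard Gaussian, and all weights are 1.

First take the chain $A=2P+\omega_A$, $Z=A/2+\omega_Z$, $T=2Z+\omega_T$, with $\mathbf U=\emptyset$. Table 2 lists its four cuts. Under both losses, the best intervention is in the middle of the chain.

| Cut $B$ | $\{A,Z,T\}$ | $\{Z,T\}$ | $\{T\}$ | $\{A,T\}$ |
|---|---|---|---|---|
| $c_{\log}$ | $\frac12\log5$ | $\frac12\log\frac94$ | $\frac12\log10$ | $\frac12\log25$ |
| $c_{\rm sq}$ | $9$ | $6.25$ | $9$ | $12$ |

Table 2: Losses of the four cuts of the chain.

Next take $k$ essential variables $U_i=P+\omega_i$, and let $T=\sum_iU_i+\omega_T$. A deletion repair must remove every edge $P\to U_i$. This makes the $U_i$ independent, and the best refit loses $k/2$ bits. The optimal repair retains their correlation and loses only $\frac12\log(k+1)$ bits.

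## 9 Conclusion

For log loss and squared loss on the models of Section 3.1, the most accurate fair model is given by a submodular minimum cut. This yields exact algorithms for linear models, additive approximations for broad nonlinear classes, and a completeness theorem for general finite networks. Under log loss, efficient optimization depends on the freedom to add edges, as Theorem 4 shows.

Our results assume that there are no hidden confounders, and our repairs may increase the in-degree. They do not improve the approximation ratio for the additive deletion problem of [3]. Extending the minimum cut theorem to confounded models is a natural next step.

## References

[1] J. Benaloh and J. Leichter. "Generalized Secret Sharing and Monotone Functions". In: *CRYPTO*. 1988.

[2] B. van Breugel, T. Kyono, J. Berrevoets, and M. van der Schaar. "DECAF: Generating Fair Synthetic Data Using Causally-Aware Generative Networks". In: *NeurIPS*. 2021.

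[3] Y. Chen, Y. Chen, S. Dong, and H. Huang. *Minimal-Cost Intervention for Fairness*. Manuscript, University of California, Los Angeles.

[4] C. K. Chow and C. N. Liu. "Approximating Discrete Probability Distributions with Dependence Trees". In: *IEEE Transactions on Information Theory* 14 (1968).

[5] I. Dinur and S. Safra. "On the Hardness of Approximating Label-Cover". In: *Information Processing Letters* 89 (2004).

[6] Q. Duan. *Directed Reachability-Preserving Minimum Edge Cut: Approximation and Planar Hardness*. 2026. arXiv: 2606.18225.

[7] B. Efron and C. Stein. "The Jackknife Estimate of Variance". In: *Annals of Statistics* 9 (1981).

[8] S. Fujishige. "Polymatroidal Dependence Structure of a Set of Random Variables". In: *Information and Control* 39 (1978).

[9] O. Goldreich, A. Sahai, and S. Vadhan. "Can Statistical Zero Knowledge Be Made Non-Interactive? or On the Relationship of SZK and NISZK". In: *CRYPTO*. 1999.

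[10] M. Grötschel, L. Lovász, and A. Schrijver. "The Ellipsoid Method and Its Consequences in Combinatorial Optimization". In: *Combinatorica* 1 (1981).

[11] E. Hazan and S. Kale. "Online Submodular Minimization". In: *Journal of Machine Learning Research* 13 (2012).

[12] M. J. W. Jansen. "Analysis of Variance Designs for Model Output". In: *Computer Physics Communications* 117 (1999).

[13] D. Janzing, D. Balduzzi, M. Grosse-Wentrup, and B. Schölkopf. "Quantifying Causal Influences". In: *Annals of Statistics* 41 (2013).

[14] N. Kilbertus et al. "Avoiding Discrimination through Causal Reasoning". In: *NeurIPS*. 2017.

[15] M. Kusner, J. Loftus, C. Russell, and R. Silva. "Counterfactual Fairness". In: *NeurIPS*. 2017.

[16] L. Lovász. "Submodular Functions and Convexity". In: *Mathematical Programming: The State of the Art*. Springer, 1983.

[17] F. Matúš. "Two Constructions on Limits of Entropy Functions". In: *IEEE Transactions on Information Theory* 53 (2007).

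[18] R. Nabi and I. Shpitser. "Fair Inference on Outcomes". In: *AAAI*. 2018.

[19] F. Parvaresh and R. Etkin. *Efficient Capacity Computation and Power Optimization for Relay Networks*. 2011. arXiv: 1111.4244.

[20] D. Pujol, A. Gilad, and A. Machanavajjhala. "PreFair: Privately Generating Justifiably Fair Synthetic Data". In: *Proceedings of the VLDB Endowment* 16 (2023).

[21] B. Salimi, L. Rodriguez, B. Howe, and D. Suciu. *Capuchin: Causal Database Repair for Algorithmic Fairness*. 2019. arXiv: 1902.08283.

[22] D. Slepian and J. K. Wolf. "Noiseless Coding of Correlated Information Sources". In: *IEEE Transactions on Information Theory* 19 (1973).

[23] S. Vadhan. *A Study of Statistical Zero-Knowledge Proofs*. PhD thesis, MIT, 1999.

[24] L. Zhang, Y. Wu, and X. Wu. "A Causal Framework for Discovering and Removing Direct and Indirect Discrimination". In: *IJCAI*. 2017.

## A Appendix: Hardness Proofs

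### A.1 The Lower Bounds of Theorem 3

Let $(C,k)$ be an instance of EA with $m$ outputs and gates of fan-in one or two. We may assume that $C$ has at least one input and that $1\le k\le m$, since the other cases are trivial. Choose a power of two $\eta$ with $1/(8m)<\eta\le1/(4m)$.

We create the following variables, in this order.

- The proxy is a bit $P$ whose entropy $\rho$ satisfies $|\rho-\eta k|\le\eta/4$. A suitable dyadic bias is found by bisection.
- An independent switch $Z$ equals 1 with probability $\eta$, and 0 otherwise.
- Each input of $C$ has a *wire variable* $(P,Z\zeta)$, where $\zeta$ is a fresh uniform bit. Its parents are $P$ and $Z$.
- Each gate has a wire variable. It copies the first coordinate of its first parent, and applies the gate to the second coordinates of its parents.
- Each output has a variable $O_j=(o_j,\xi_j)$. Here $o_j$ is the second coordinate of the output wire, and $\xi_j$ is a fresh uniform bit.
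- Finally, $Y_1=\xi_1$ and $Y_j=Y_{j-1}\oplus\xi_j$, where $\xi_j$ is read from $O_j$. The target is $T=Y_m$.

This network satisfies the restrictions of the theorem. Every cut $B$ falls into one of three cases.

*Case 1: $B$ contains a wire variable.* Let $v$ be the first one. The only possible earlier member of $B$ is $Z$, so the term of $v$ in (2) is at least $H(X_v\mid Z)-h_v\ge\rho$. The cut $\mathbf V\setminus\{P\}$ costs exactly $\rho$, because it determines $P$.

*Case 2: $B$ contains no wire variable and omits some $O_j$.* Let $i\ge j$ be least with $Y_i\in B$. The earlier members of $B$ do not involve $\xi_j$, so $Y_i$ is uniform given them. Hence $c_{\log}(B)\ge1$.

*Case 3: $B$ contains every $O_j$ and no wire variable.* If $Z\in B$, then
$$c_{\log}(B)=H(o_1,\dots,o_m\mid Z)=\eta H(C).$$
Otherwise the cost is $H(o_1,\dots,o_m)$, which is at least as large.

Since $\rho\le5/16$, it follows that $\mathrm{OPT}=\min\{\rho,\eta H(C)\}$. If $H(C)\ge k+1$, then $\mathrm{OPT}\ge\eta(k-\frac14)$. If $H(C)\le k-1$, then $\mathrm{OPT}\le\eta(k-1)$. Taking $\theta=\eta(k-1)$ and $t=2/\eta$ proves hardness in part 1.

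The same bounds show that a cut within $\eta/2$ of optimal contains a wire variable exactly when $H(C)\ge k+1$. An algorithm as in part 2 therefore decides EA. By [9], this implies $\mathrm{SZK}=\mathrm{BPP}$. □

### A.2 Proof of Theorem 4

Let $\Phi$ be a monotone formula in $y_1,\dots,y_m$, and let $\mathrm{opt}(\Phi)$ be the least number of true variables in a satisfying assignment. Dinur and Safra [5] show that, for every fixed $\epsilon>0$, approximating $\mathrm{opt}(\Phi)$ within $2^{\log^{1-\epsilon}|\Phi|}$ is NP-hard. We may assume that the gates have fan-in two and that the root is a gate.

Both reductions use independent proxy bits $Q_1,\dots,Q_m$. They have a common dyadic bias of $O(\log m)$ bits, chosen so that their entropy $\rho$ lies in $(0,1/m]$. In each case we construct a network of polynomial size whose optimum is $\rho\cdot\mathrm{opt}(\Phi)$. This proves the theorem, since a polynomial change of size is absorbed by adjusting $\epsilon$. Below, "term" means a summand in Lemma 1.

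**Part 1.** Let $Z$ be a root consisting of two uniform bits. Represent $y_i$ by the variable $Y_i=(Z,Q_i)$, whose parents are $Z$ and $Q_i$. Each gate is represented by a variable equal to $Z$, as follows.

- An OR gate has the variables of its two inputs as parents, and copies $Z$ from a randomly chosen one.
- An AND gate has two auxiliary parents. One copies the first bit of $Z$ from the first input. The other copies the second bit from the second input.

The target is the root gate. Every bit in the network is a copy of an independent root bit, so marginals are easy to compute.

Suppose that the set $S$ of true variables satisfies $\Phi$. Delete $Q_i\to Y_i$ for $i\in S$. At each true OR gate, keep only one edge, from a true input. No proxy is then an ancestor of $T$, and the refitted model loses $\rho|S|$.

Conversely, take a fair deletion repair. If its loss is at least 1, then it is at least $\rho m\ge\rho\cdot\mathrm{opt}(\Phi)$. Otherwise every term is below 1. Then each OR gate keeps a parent, each AND gate keeps both parents, and each auxiliary variable keeps its parent. Hence
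$$S=\{i:Y_i\text{ is an ancestor of }T\text{ in }\mathcal G'\}$$
satisfies $\Phi$. For each $i\in S$, fairness forces the deletion of $Q_i\to Y_i$, so the term of $Y_i$ is at least $\rho$.

**Part 2.** We use the secret sharing scheme of [1]. Each node of the formula tree has a *share*, which is a bit.

- The share $s_0$ of the root is uniform.
- Both inputs of an OR gate copy its share.
- At an AND gate with share $s$, the first input receives a fresh uniform bit $r$, and the second receives $s\oplus r$.

If $S$ satisfies $\Phi$, the shares at the leaves labelled by $S$ determine $s_0$. If it does not, they are independent of $s_0$. To see this, flip the root share and propagate the flip to both inputs of each OR gate reached, and to one false input of each AND gate reached. This map preserves the distribution, flips $s_0$, and changes no true leaf.

Make all shares proxies, along with the $Q_i$. For each leaf $a$ labelled $y_i$, with share $s_a$, add a variable $Y_a=(Q_i,\xi_a)$, where $\xi_a$ is a fresh uniform bit. Also add a resolving variable $R_a=s_a\oplus\xi_a$, with parents $s_a$ and $Y_a$. The target $T$ is a copy of $s_0$. Every bit is either some $Q_i$ or a linear form in independent uniform bits, so marginals can be computed by Gaussian elimination.

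Suppose that $S$ satisfies $\Phi$. For each $i\in S$, make one $Y_a$ labelled $y_i$ a root, and let the other variables $Y_a$ with that label read $Q_i$ from it. Let $T$ read all these variables and the corresponding $R_a$, in place of $s_0$. This repair is fair given $\mathbf R$, and it loses at most $\rho|S|$.

Conversely, take a repair that is fair given $\mathbf R$. Let $B$ consist of the vertices with a directed path to $T$ that avoids $\mathbf R$. Then $B$ contains only $T$ and variables $Y_a$, and the new parents of its members lie in $B\cup\mathbf R$. Let $S$ be the set of labels of the variables $Y_a\in B$.

If $S$ does not satisfy $\Phi$, the parents of $T$ are independent of $s_0$. Indeed, the shares at the true leaves are independent of $s_0$, and every other $R_a$ is masked by its own $\xi_a$. The term of $T$ is then $1\ge\rho\cdot\mathrm{opt}(\Phi)$.

If $S$ satisfies $\Phi$, fix $i\in S$, and take the first $Y_a\in B$ labelled $y_i$ in a topological order of $\mathcal G'$. Its new parents are independent of $Q_i$. The bit $\xi_a$ is independent of all non-descendants of $Y_a$ in $\mathcal G$. The term of $Y_a$ is therefore $(\rho+1)-1=\rho$, and the loss is at least $\rho|S|$. □

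## B Pseudocode for Algorithms

**Algorithm 1** Finding a near-optimal cut from estimates of $c$

```
procedure NEAR_OPTIMAL_CUT(F, J, Γ, ε)
    K = ⌈(4Γn/ε)²⌉;  α = 1/(2Γ√K);  δ = ε/(8n)
    z[v] = 0 for each v in J
    for k = 1, ..., K do
        order J as v_1, ..., v_m so that z[v_1] ≥ ... ≥ z[v_m]
        for i = 0, ..., m do
            B_i = F ∪ {v_1, ..., v_i}
            e_i = an estimate of c(B_i) with error at most δ
            record the pair (B_i, e_i)
        end for
        for i = 1, ..., m do
            z[v_i] = min(1, max(0, z[v_i] − α·(e_i − e_{i−1})))
        end for
    end for
    return the recorded cut with the least estimate
end procedure
```
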